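# A Cross Entropy based Policy Search Algorithm for Finite Markov Decision Processes with Exploring Starts, with Complexity Polynomial in the Size and the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we prove polynomial bounds for Cross Entropy (CE) policy search in a Markov Decision Process with $n$ states, $b$ actions and expected horizon at most $H$. The algorithm samples deterministic policies, keeps the best fraction $\rho\le 1/4$, and refits its model to their state-action visits. On problems with cycles, it draws the policies by loop-erased walks.

Assume a uniform start, exact comparisons, constant smoothing and a per-state exploration rate of $1/(8n)$. For every sample size above a logarithmic threshold, the algorithm then finds an exactly optimal policy with high probability in $\tilde O(n^3b^2H)$ iterations, whatever the rewards and transition probabilities. With simulated returns, it finds an $\varepsilon$-optimal policy from polynomially many transitions.

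On large acyclic problems with a uniform start and bounded horizon, action set and occupancy ratios, a fixed accuracy takes only $O(\sqrt n)$ iterations, and this order is tight. That result uses exact evaluation, $\tilde O(n)$ samples per iteration and an exploration rate of order $n^{-1/2}$. It also covers the plain CE update, which sees only rankings. Without per-state exploration, and with sample size at least $n^{1/3}$, both updates need $e^{\Omega(n^{1/3})}$ evaluations on a two-step problem.

## 1. Introduction and Preliminaries

We work with a discrete time Markov Decision Process (MDP) with state set $\mathbb S$ and action set $\mathbb A$, where $|\mathbb S|=n$ and $|\mathbb A|=b\ge2$. Action $a$ in state $s$ earns a reward in $[0,1]$ with mean $r(s,a)$ and leads to $s'$ with probability $P(s,a,s')$. These probabilities may sum to less than one, and the episode ends with the remaining probability. Episodes start from a known distribution $\mu$. Two assumptions hold throughout.

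- **Assumption (A1):** From every state and under every policy, the expected length of an episode is at most $H$.
- **Assumption (A2) (exploring starts):** $\kappa\triangleq\min_s\mu(s)>0$.

A $\gamma$-discounted problem fits this description with $H=1/(1-\gamma)$, once its kernel is multiplied by $\gamma$. The MDP is *acyclic* if its states can be ordered so that every transition moves strictly forward. Finite horizon problems, with time included in the state, are acyclic.

We write $p(a|s)$ for a randomized stationary policy and $\pi$ for a deterministic one. Let $P_p$ be the transition matrix of $p$, let $V^p$ be its value function, and put $\Gamma^p\triangleq(I-P_p)^{-1}$. The expected number of visits to $s$ is $x^p(s)\triangleq(\mu^\top\Gamma^p)(s)$, so that $x^p(s)\ge\mu(s)$ and $\sum_sx^p(s)\le H$. We call $x^p(s,a)\triangleq x^p(s)p(a|s)$ the *occupancy table* of $p$. The *control problem* is to maximize
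$$J(p)\triangleq\mu^\top V^p=\sum_{s,a}x^p(s,a)\,r(s,a).$$
Fix a deterministic policy $\pi^*$ that is optimal from every state, and define the *regret* $R(p)\triangleq J(\pi^*)-J(p)$. The *occupancy ratios* are
$$C_*\triangleq\max_s\frac{x^{\pi^*}(s)}{\mu(s)},\qquad C\triangleq\max_{\pi,s}\frac{x^\pi(s)}{\mu(s)},\qquad 1\le C_*\le C\le \frac H\kappa .$$

We use two standard facts. First, with the advantage $A^p(s,a)\triangleq r(s,a)+\sum_{s'}P(s,a,s')V^p(s')-V^p(s)$, the performance difference identity [2] reads
$$V^{p'}(s_0)-V^p(s_0)=\sum_{s,a}\Gamma^{p'}(s_0,s)\,p'(a|s)A^p(s,a),\qquad J(p')-J(p)=\sum_{s,a}x^{p'}(s,a)A^p(s,a).\tag{1}$$
Second, a convex combination $z$ of occupancy tables is the occupancy table of the policy obtained by normalizing its rows [1]. The regret $R(z)$ of that policy is affine in $z$.

Polynomial guarantees are known for two main families of control algorithms. Given the model, policy iteration and the simplex method are strongly polynomial for a fixed discount factor [3, 4]. Several policy gradient methods reach an $\varepsilon$-optimal policy in polynomial time under exploring starts [5], although the unregularized softmax version can take exponential time [6].

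Model based search, and in particular the *Cross Entropy (CE) method* [7], forms a third family. Mannor, Rubinstein and Gat [8] introduced CE policy search, refitting a policy table to the state-action pairs visited by the best trajectories. Szita and Lőrincz [9] applied CE to Tetris and found that added noise prevents early collapse. The same effect has been observed on small MDPs [10]. Joseph and Bhatnagar [11] developed a stochastic approximation version of CE for the prediction problem and proposed its extension to control, which they later studied asymptotically [12].

The general guarantees for this family are asymptotic. For example, discrete CE samples an optimum with probability tending to one as its smoothing parameter tends to zero [13]. Convergence is also known for model reference adaptive search [14], evolutionary policy iteration [15] and reward-weighted regression [16]. Polynomial bounds exist for related algorithms on benchmark functions such as OneMax [18], and for elitist ant colony methods on shortest paths [19]. To our knowledge, no polynomial bound was known for CE policy search on general MDPs. Table 1 summarizes the comparison.

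| Algorithm | Information used | Guarantee |
|---|---|---|
| Policy iteration, simplex [3, 4] | Model | Exact optimum, $\mathrm{poly}(n,b,H)$ |
| Projected or natural policy gradient [5] | Gradients | $\varepsilon$-optimal, polynomial |
| Earlier model based search [12–14] | Scores | Asymptotic |
| Theorem 1 (uniform start) | Exact rankings, visit counts | Exact optimum, $\mathrm{poly}(n,b,H)$ |
| Theorem 2 (acyclic, uniform start, other parameters fixed) | Exact rankings | $\varepsilon$-optimal, $O(\sqrt n)$ iterations |

*Table 1: Guarantees for the control problem.*

#### Our Contributions

We analyze a CE algorithm with hard elite selection. It has the following properties.

1. With exact comparisons and a uniform start, it finds an optimal policy in a number of iterations polynomial in $n$, $b$ and $H$ (Theorem 1). Every elite fraction up to $1/4$, every constant smoothing parameter and every sample size above a logarithmic threshold is allowed.
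2. With only a simulator that can be started from any state, it finds an $\varepsilon$-optimal policy from polynomially many transitions (Section 3.2).
3. Under exact evaluation, it needs $\Theta(\sqrt n)$ iterations in the worst case on large acyclic problems with a uniform start, when $b$, $C$, $H$, the accuracy, the elite fraction and the smoothing are fixed (Theorem 2 and Proposition 1). The plain CE update satisfies the same bound.
4. Its per-state exploration cannot be dropped when the sample size is at least $n^{1/3}$. Nor can it be replaced by a mixture with the initial model, the device used in [11] (Theorem 3).

All results concern tabular policies.

## 2. Proposed Algorithm: CE-PS

This section presents CE-PS (*Cross Entropy Policy Search*).

### 2.1 Summary of Notation

For a nonnegative table $y$ on $\mathbb S\times\mathbb A$, put $y(s)\triangleq\s_{}\sum_ay(s,a)$ and $p_y(a|s)\triangleq y(s,a)/y(s)$. We write $I\{\cdot\}$ for an indicator, $v_+\triangleq\max(v,0)$, and $\|Y\|\triangleq(\mathbb EY^2)^{1/2}$ for a random variable $Y$. Let $\Delta(p)\triangleq\det(I-P_p)$. This determinant is positive, since (A1) makes $I-vP_p$ invertible for all $v\in[0,1]$.

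### 2.2 Background: The CE Method

The plain CE method keeps a categorical distribution $p(\cdot|s)$ for each state. It draws $N$ policies with independent entries, selects the $M=\rho N$ best ones (the *elites*), and moves $p$ towards their action frequencies.

Three features obstruct an analysis on general MDPs:

- The return is not additive over states, so the refitted policy need not inherit the mean return of the elites.
- When states can be revisited, the mean return of the sampled policies need not equal $J(p)$.
- An optimal action can be eliminated before the decisions that follow it have been learnt.

### 2.3 Proposed Algorithm (CE-PS)

**1. Model Parameter Update.** The algorithm maintains a table $y_t$. Each elite $\pi$ contributes a weight $w^\pi(s)$ to the entry $(s,\pi(s))$. CE-PS uses *visit weights* $w^\pi(s)=x^\pi(s)$, or estimates of them. Then $p_y$ maximizes the smoothed log-likelihood $\sum_{s,a}y(s,a)\log p(a|s)$ of the elite episodes, in the spirit of [8]. The *plain weights* $w^\pi(s)=\mu(s)$ recover the update of Section 2.2.

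**2. Sampling.** Policies are drawn from
$$f_y(\pi)\triangleq\frac{\Delta(\pi)\prod_sy(s,\pi(s))}{Z(y)},\tag{2}$$
where $Z(y)$ is the normalizing constant. On an acyclic MDP we have $\Delta\equiv1$, so (2) is the usual product distribution.

In general, (2) can be sampled without knowing $P$. Go through the states in order. From each state that is not yet fixed, simulate $p_y$ until the episode ends or reaches a fixed state. Erase the loops of this path, and fix each remaining state with the action last taken there.

This is Wilson's algorithm [20] on the graph whose edges are the triples $(s,a,s')$, with termination as the root. It returns a spanning tree directed towards the root, with probability proportional to the product of the edge probabilities. Its expected number of steps is $\sum_s\Gamma^{p_y}(s,s)\le nH$. By the matrix-tree theorem, the trees with action labels $\pi$ have total weight $\Delta(\pi)\prod_sp_y(\pi(s)|s)$, which gives (2).

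**3. Exploration.** Each entry of a sampled policy is independently redrawn, with probability $\lambda$, from the uniform distribution on $\mathbb A$.

> **Algorithm 1: CE-PS**
>
> **Data:** integers $T$, $N$ and $M=\rho N$ with $0<\rho\le1/4$; smoothing $\alpha\in(0,1]$; exploration rate $\lambda$.
>
> **Initialization:** $y_0(s,a)=\mu(s)/b$.
>
> **For** $t=0,\dots,T-1$:
>
> 1. **[Sampling]** Draw $N$ independent policies from $f_{y_t}$ and apply the exploration step. Call the results the *candidates*.
> 2. **[Selection]** Give each candidate a score $\hat J(\pi)$. Let $\mathcal E_t$ consist of the $M$ best, with ties broken at random.
> 3. **[Update]** Set $\displaystyle y_{t+1}(s,a)=(1-\alpha)y_t(s,a)+\frac\alpha M\sum_{\pi\in\mathcal E_t}w^\pi(s)\,I\{\pi(s)=a\}$.
>
> **Return** the candidate with the highest score in the whole run.

Scores and visit weights may be inexact.

- **Assumption (A3):** Every candidate satisfies $|\hat J(\pi)-J(\pi)|\le\xi$, and $|w^\pi(s)-x^\pi(s)|\le x^\pi(s)/(32nH)$ for all $s$. The errors are otherwise arbitrary.

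## 3. Convergence Analysis

With exact visit weights, refitting preserves the mean occupancy of the elites. Our first lemma shows that sampling from (2) preserves occupancy too. It is an analogue of the determinantal averaging formula for least squares [21].

**Lemma 1.** *For every stationary policy $p$, we have $\mathbb E_{\pi\sim f_p}[x^\pi(s,a)]=x^p(s,a)$. In particular, $\mathbb E_{\pi\sim f_z}R(\pi)=R(z)$ for every occupancy table $z$.*

*Proof:* Row $s$ of $I-P_p$ is the $p(\cdot|s)$-average of the rows belonging to the individual actions. Multilinearity of the determinant therefore gives $Z(p)=\Delta(p)$.

By Cramer's rule, $x^p(s)\Delta(p)$ is the determinant of $I-P_p$ with row $s$ replaced by $\mu^\top$. This determinant does not involve $p(\cdot|s)$. Expanding it in the other rows gives, for every $a$,
$$x^p(s)\Delta(p)=\sum_{\pi:\,\pi(s)=a}x^\pi(s)\Delta(\pi)\prod_{s'\ne s}p(\pi(s')|s').$$
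Multiply both sides by $p(a|s)/\Delta(p)$. The last assertion follows because $f_z=f_{p_z}$. ∎

Smoothing and estimation errors prevent $y_t$ from being an exact occupancy table. Put $\zeta\triangleq1/(16nH)$. We say that $y$ is *close* to an occupancy table $z$ if
$$y(s,a)\ge(1-\zeta)z(s,a)\quad\text{and}\quad y(s)\le(1+\zeta)z(s)\qquad\text{for all }s,a.\tag{3}$$

**Lemma 2.** *If $y$ is close to $z$, then $f_y\ge\frac67f_z$.*

*Proof:* The $(s,s)$ cofactor of $I-P_\pi$ equals $\Delta(\pi)\Gamma^\pi(s,s)$ and does not depend on $\pi(s)$. Since $1\le\Gamma^\pi(s,s)\le H$, changing one action changes $\Delta(\pi)$ by a factor of at most $H$. Hence $Z$ is linear in each row of its argument, with positive coefficients that lie within a factor $H$ of one another.

Put $y'=(1-\zeta)z$, so that $f_{y'}=f_z$ and $y\ge y'$. Replace the rows of $y'$ by those of $y$, one at a time. Row $s$ gains mass at most $2\zeta z(s)$, so each replacement multiplies $Z$ by at most
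$$1+\frac{2H\zeta}{1-\zeta}\le1+\frac2{15n}.$$
The numerators in (2) do not decrease. Thus $f_y\ge e^{-2/15}f_z\ge\frac67f_z$. ∎

Let $e_t$ be the exact mean occupancy table of the elites of iteration $t$, and define
$$\beta\triangleq\frac{\lambda}{2bC_*}.$$

**Lemma 3.** *Assume (A3) and $0<\lambda\le1/(8n)$. Condition on the history before iteration $t$, and suppose that $y_t$ is close to an occupancy table $z$. Then there is an event $E_t$ with $\mathbb P(E_t)\ge1-e^{-N/6}$ such that*
$$\mathbb E\big[R(e_t)\,I\{E_t\}\big]\le(1-\beta)R(z)+2\xi .$$

*Proof:* Let $\pi^s$ denote $\pi$ with its action at $s$ replaced by $\pi^*(s)$. Let $f_z^s$ be the law of $\pi^s$ when $\pi\sim f_z$. We have $(1-\lambda)^n\ge7/8$, so by Lemma 2 the law of a candidate dominates the measure
$$\frac34f_z+\frac{3\lambda}{4b}\sum_sf_z^s.\tag{4}$$
We can therefore label each candidate *clean* with probability $3/4$, independently, so that a clean candidate has law $f_z$.

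Let $E_t$ be the event that at least $M$ of the first $N-M$ candidates are clean. The expected number is at least $9N/16$, so Hoeffding's inequality gives $\mathbb P(E_t)\ge1-e^{-N/6}$.

On $E_t$, pair the first $M$ clean candidates with the last $M$ candidates, and take the better member of each pair. The mean regret of the elites exceeds that of these $M$ policies by at most $2\xi$. Let $U$ be the regret of a draw from $f_z$, and let $Y$ be the regret of an independent candidate. By Lemma 1,
$$\mathbb E[R(e_t)I\{E_t\}]\le\mathbb E\min(U,Y)+2\xi=R(z)-\mathbb E(U-Y)_++2\xi .$$

Let $\pi\sim f_z$ be independent of $U$. For each $s$,
$$(R(\pi)-R(\pi^s))_+\le(R(\pi)-U)_++(U-R(\pi^s))_+ .$$
The variables $U$ and $R(\pi)$ are exchangeable, and $n\lambda/b\le1$. So (4) gives
$$\mathbb E(U-Y)_+\ge\frac34\mathbb E(U-R(\pi))_++\frac{3\lambda}{4b}\sum_s\mathbb E(U-R(\pi^s))_+\ge\frac{3\lambda}{4b}\sum_s\mathbb E(R(\pi)-R(\pi^s))_+ .$$
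By (1),
$$R(\pi)-R(\pi^s)=x^{\pi^s}(s)A^\pi(s,\pi^*(s)),\qquad R(\pi)=\sum_sx^{\pi^*}(s)A^\pi(s,\pi^*(s)).$$
Since $x^{\pi^s}(s)\ge\mu(s)\ge x^{\pi^*}(s)/C_*$, we obtain $\sum_s(R(\pi)-R(\pi^s))_+\ge R(\pi)/C_*$. Hence $\mathbb E(U-Y)_+\ge\beta R(z)$. ∎

We can now state the main theorem. Its second part adapts the action elimination argument of Ye [3] to a smoothed random model. Define
$$\ell\triangleq\Big\lceil\frac1\alpha\log\frac{64nH^2}\kappa\Big\rceil,\qquad L\triangleq\Big\lceil\frac1{\alpha\beta}\log\frac{18nbH\ell}{\kappa\delta}\Big\rceil .$$

**Theorem 1.** *Assume (A1)–(A3). Let $\delta\in(0,1)$, $0<\lambda\le1/(8n)$ and $N\ge6\log(4T/\delta)$. Each of the following holds with probability at least $1-\delta$.*

*(i) If $\varepsilon\in(0,1]$, $\xi\le\beta\varepsilon\delta/24$ and $T\ge1+\ell+(\alpha\beta)^{-1}\log(4H/(\varepsilon\delta))$, then the returned policy has regret at most $\varepsilon$.*

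*(ii) If $\xi=0$ and $T\ge1+\ell+nb(L+\ell)$, then the returned policy and all elites of the last iteration are optimal.*

*For uniform $\mu$ and $\lambda=1/(8n)$, the threshold on $T$ in (ii) is $O\big(\alpha^{-1}n^3b^2H\log\frac{nbH}{\alpha\delta}\big)$.*

*Proof:* For $t_1\ge\ell$, define the *reference sequence started at $t_1$* by
$$z_{t_1}=\frac{\alpha}{1-(1-\alpha)^\ell}\sum_{j=1}^\ell(1-\alpha)^{j-1}e_{t_1-j},\qquad z_{t+1}=(1-\alpha)z_t+\alpha e_t .$$
Each $z_t$ is an occupancy table. We claim that $y_t$ is close to $z_t$ for all $t\ge t_1$.

Put $v=(1-\alpha)^\ell\le\zeta\kappa/(4H)$. By (A3), $y_{t_1}=v\,y_{t_1-\ell}+(1-v)\hat z$, where $\hat z$ agrees with $z_{t_1}$ entrywise up to a factor $1\pm\zeta/2$. Also $y_{t_1-\ell}(s)\le2H$ and $z_{t_1}(s)\ge\kappa$. These bounds give (3) at time $t_1$. Convex combinations preserve (3), so (A3) extends it to all later times.

Let $I_t$ be the indicator of $E_{t_1}\cap\dots\cap E_{t-1}$. Since $R(z_{t+1})=(1-\alpha)R(z_t)+\alpha R(e_t)$, Lemma 3 gives, conditionally on the history before $t_1$,
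$$\mathbb E[R(z_t)I_t]\le e^{-\alpha\beta(t-t_1)}R(z_{t_1})+2\xi/\beta .\tag{5}$$

(i) Take $t_1=\ell$. The returned policy $\hat\pi$ satisfies $R(\hat\pi)\le R(e_{T-1})+2\xi$. By (5) and Lemma 3,
$$\mathbb E[R(\hat\pi)I_T]\le He^{-\alpha\beta(T-1-\ell)}+6\xi/\beta\le\varepsilon\delta/2 .$$
Markov's inequality and the bound $\mathbb P(I_T=0)\le Te^{-N/6}\le\delta/4$ complete this part.

(ii) Define the gaps $g(s,a)=-A^{\pi^*}(s,a)\ge0$. Let $g_1>\dots>g_K$ be their distinct positive values, so that $K\le nb$, and put $g_{K+1}=0$. By (1), $R(\pi)=\sum_sx^\pi(s)g(s,\pi(s))$. Therefore
$$\kappa\max_sg(s,\pi(s))\le R(\pi)\le H\max_sg(s,\pi(s)).\tag{6}$$

Stage $j$ begins at $t_j=\ell+(j-1)(L+\ell)$ and uses the reference sequence started at $t_j$. We show by induction that, outside the failure events counted below, this sequence starts with regret at most $Hg_j$. For $j=1$ this follows from (6).

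Assume it for some $j\le K$, and let $t$ be one of the last $\ell$ iterations of stage $j$. By (5),
$$\mathbb P\big(R(z_t)>\kappa g_j/9,\ I_t=1\big)\le\frac{9H}\kappa e^{-\alpha\beta L}\le\frac\delta{2nb\ell}.$$
Suppose that $R(z_t)\le\kappa g_j/9$. By Lemma 1, (6) and Markov's inequality, a draw from $f_{z_t}$ has all its gaps at most $g_{j+1}$ with probability at least $8/9$. By (4) and (6), each candidate then has regret at most $Hg_{j+1}$ with probability at least $2/3$.

Except with probability $e^{-N/6}$, at least $M$ candidates have this property. Scores are exact, so $R(e_t)\le Hg_{j+1}$. The next reference sequence starts from an average of these $\ell$ tables $e_t$, which completes the induction.

The reference sequence started at $t_{K+1}\le T-1$ has initial regret zero. By Lemma 3, $R(e_t)=0$ almost surely from then on, as long as the events $E_t$ occur. The total failure probability is at most $\delta/2+2Te^{-N/6}\le\delta$.

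For the final assertion, use $\kappa=1/n$ and $C_*\le nH$. ∎

### 3.1 Large Acyclic Problems

Lemma 3 credits each iteration with the effect of a single changed action. We now show that CE improves many states at once. A $\sqrt n$ law of this kind was predicted for OneMax in [17], and [18] surveys its rigorous versions for that function.

- **Assumption (A4):** The MDP is acyclic, $\mu$ is uniform and scores are exact. The weights are either the exact visit weights or the plain weights.

Under (A4), a candidate of iteration $t$ has independent entries with laws $q_t=(1-\lambda)p_{y_t}+\lambda/b$. In this subsection, $C$ may be any upper bound on the occupancy ratio. By Lemma 1 and the update rule, the quantities $nx^p(s)$, $nw^\pi(s)$ and $ny_t(s)$ all lie in $[1,C]$.

In Lemmas 4 and 5 and in the proof of Theorem 2, we divide the rewards by $H$. All state and action values then lie in $[0,1]$.

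Fix a sampling policy $q$, write $A=A^q$, and let $\pi\sim f_q$. For a table $h$ with $|h|\le1$, let $\bar h(s)$ and $v_s(h)$ be the mean and variance of $h(s,\cdot)$ under $q(\cdot|s)$. Define
$$\sigma^2\triangleq\frac1n\sum_{s,a}q(a|s)A(s,a)^2,\qquad c_s(h)\triangleq\sum_aq(a|s)A(s,a)h(s,a),$$
$$X\triangleq\frac1{\sqrt n}\sum_snx^\pi(s)A(s,\pi(s)),\qquad L_h\triangleq\frac1{\sqrt n}\sum_snw^\pi(s)\big(h(s,\pi(s))-\bar h(s)\big).$$
By (1), $X=\sqrt n\,(J(\pi)-J(q))$. Since $x^\pi(s)$ depends only on the actions at earlier states, both $X$ and $L_h$ are sums of martingale differences. Orthogonality of these differences gives
$$\|X\|\le C\sigma,\qquad\|L_h\|^2\le\frac{C^2}n\sum_sv_s(h),\qquad\mathbb E[XL_h]=\frac1n\sum_s\mathbb E[n^2x^\pi(s)w^\pi(s)]\,c_s(h).\tag{7}$$

**Lemma 4.** *Assume (A4), and let $Y=X-\theta L_h$ with $\theta\in[0,1]$. The Wasserstein-1 distance between $Y$ and $\mathcal N(0,\|Y\|^2)$ is at most $\omega\triangleq c_1CHn^{-1/10}$, where $c_1$ is an absolute constant.*

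*Proof:* We use the following theorem of Heyde and Brown [22]. Let $Y=\sum_sD_s$ be a sum of martingale differences with $v=\mathbb EY^2>0$, and let $U$ be the sum of their conditional variances. With $\Phi$ the standard normal distribution function and $c_0$ an absolute constant,
$$d\triangleq\sup_t|\mathbb P(Y\le t\sqrt v)-\Phi(t)|\le c_0\Big(v^{-2}\Big(\sum_s\mathbb ED_s^4+\operatorname{Var}U\Big)\Big)^{1/5}.$$

In our case $|D_s|\le3C/\sqrt n$, so $v\le9C^2$ and $\sum_s\mathbb ED_s^4\le81C^4/n$. Moreover $U=\frac1n\sum_s\psi_s(nx^\pi(s))$, where each $\psi_s$ is a deterministic quadratic that is $18C$-Lipschitz on $[1,C]$.

If $\pi$ and $\pi'$ differ in one entry, the identity
$$(x^{\pi'}-x^\pi)^\top=(x^\pi)^\top(P_{\pi'}-P_\pi)\Gamma^{\pi'}$$
gives $\sum_s|x^{\pi'}(s)-x^\pi(s)|\le2HC/n$. So $U$ changes by at most $36HC^2/n$, and the Efron–Stein inequality gives $\operatorname{Var}U\le648H^2C^4/n$.

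By Chebyshev's inequality, the two distribution functions also differ by at most $t^{-2}$ at $t$. The Wasserstein distance is therefore at most
$$\sqrt v\int_{\mathbb R}\min(d,t^{-2})\,dt=4\sqrt{vd}\le4\sqrt{c_0}\,v^{3/10}(729H^2C^4/n)^{1/10}\le c_1CHn^{-1/10}.$$
The case $v=0$ is trivial. ∎

For one iteration with sampling policy $q$ and elite set $\mathcal E$, define
$$G(s,a)\triangleq\frac1M\sum_{\pi\in\mathcal E}nw^\pi(s)\big(I\{\pi(s)=a\}-q(a|s)\big),\qquad G[h]\triangleq\frac1{\sqrt n}\sum_{s,a}G(s,a)h(s,a).$$

**Lemma 5.** *Assume (A4). Let $a_0,\eta\in(0,1]$ satisfy $4\omega C^2\le\rho a_0\eta$. With probability at least $1-4nb\exp\big(-N\rho^2\eta^2/(32b^2C^2n)\big)$, the following hold simultaneously.*

*(i) $\frac1{\sqrt n}\sum_s\big|\sum_aG(s,a)A(s,a)\big|\le C\sigma/\sqrt\rho+\eta$.*

*(ii) Every table $h$ with $|h|\le1$ and $c_s(h)\ge a_0v_s(h)$ for all $s$ satisfies*
$$G[h]\ge\frac{\bar c}{2C\sigma}-\eta,\qquad\text{where }\bar c=\frac1n\sum_sc_s(h)\text{ and }0/0=0 .$$

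*Proof:* Let $F$ indicate that a candidate lies in the top $\rho$ fraction of the law of $J(\pi)$, with ties resolved by an independent uniform label. Then $\mathbb EF=\rho$. Define $\bar G$ like $G$, with the elite average replaced by the expectation given $F=1$. Thus $\bar G[h]=\mathbb E[FL_h]/\rho$.

The elite set differs from $\{i:F_i=1\}$ in $|\sum_iF_i-M|$ members. Apply Hoeffding's inequality to this count and to the $nb$ sums over $\{i:F_i=1\}$. With the stated probability, every entry of $G-\bar G$ is at most $\eta/(2b\sqrt n)$ in absolute value. Then $|G[h]-\bar G[h]|\le\eta/2$ for all $|h|\le1$, and it remains to bound $\bar G$.

(i) Take $h(s,\cdot)=\pm A(s,\cdot)$, with an arbitrary sign for each state. The Cauchy–Schwarz inequality and (7) give $\bar G[h]\le\|L_h\|/\sqrt\rho\le C\sigma/\sqrt\rho$.

(ii) If $\sigma=0$, then $L_h=0$ and there is nothing to prove. Otherwise put $\theta=a_0/C^2$. By (7), $\theta\|L_h\|^2\le\bar c\le\mathbb E[XL_h]$. Hence $\|X-\theta L_h\|^2\le\|X\|^2-\theta\bar c$, and so
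$$\|X\|-\|X-\theta L_h\|\ge\frac{\theta\bar c}{2C\sigma}.$$

Define the upper tail mean
$$\Psi(Y)\triangleq\max\{\mathbb E[F'Y]/\rho:\ 0\le F'\le1,\ \mathbb EF'=\rho\}.$$
It is $1/\rho$-Lipschitz in the Wasserstein-1 distance. On a centered normal variable it equals $k_\rho$ times the standard deviation, where $k_\rho\ge1$ because $\rho\le1/4$. The maximum in $\Psi(X)$ is attained by $F$. Lemma 4 now gives
$$\theta\,\bar G[h]\ge\Psi(X)-\Psi(X-\theta L_h)\ge k_\rho\big(\|X\|-\|X-\theta L_h\|\big)-\frac{2\omega}\rho\ge\theta\Big(\frac{\bar c}{2C\sigma}-\frac\eta2\Big).\qquad∎$$

**Theorem 2.** *There is an absolute constant $c$ with the following property. Assume (A1) and (A4). Let $\varepsilon,\delta\in(0,1)$, and put*
$$u\triangleq\frac{\sqrt\rho\,\varepsilon^3}{2^{23}\,b\,C^{12}H^3},\qquad\Pi\triangleq\Big(\frac{bCH}{\rho\varepsilon}\Big)^c .$$
*Suppose that $n\ge\Pi$, $N\ge\Pi\,n\log\frac n{\alpha\delta}$, $\lambda=u/\sqrt n$ and $T=\lceil\sqrt n/(\alpha u)\rceil$. Then the returned policy has regret at most $\varepsilon$ with probability at least $1-\delta$.*

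*Proof:* Put
$$\epsilon=\frac{\varepsilon}{2H},\qquad a_0=\frac\epsilon{4C},\qquad\eta=\frac{ua_0}{4Cb},\qquad\tau=\frac\alpha{\sqrt n}.$$
Then $u=\sqrt\rho\,a_0^3/(2^{14}C^9b)$. For $c$ large enough, $2^{-N}\le\delta/2$ and, with probability at least $1-\delta/2$, the conclusions of Lemma 5 hold in all $T$ iterations. We work on this event. Since the lemma covers all admissible $h$ at once, $h$ may depend on the whole run.

Write $A_t$, $\sigma_t$ and $G_t$ for the quantities of iteration $t$. The update rule gives
$$q_{t+1}(a|s)-q_t(a|s)=k_sG_t(s,a)+m_s\lambda\big(1/b-p_{y_t}(a|s)\big).\tag{8}$$
Here $k_s=(1-\lambda)\alpha/(ny_{t+1}(s))$, and $m_s$ is $k_s$ times the elite average of $nw^\pi(s)$. Thus $k_s\in[\frac\alpha{2C},\alpha]$ and $m_s\in[\frac\alpha{2C},\alpha C]$.

*Step 1: Gain in one iteration.* Insert (8) into (1). The first term of (8) contributes $\tau C\,G_t[h]$, where
$$h(s,a)=\frac{nx^{q_{t+1}}(s)\,k_s}{\alpha C}A_t(s,a).$$
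The factor in front of $A_t$ lies in $[1/(2C^2),1]$. So Lemma 5(ii) applies with $\bar c\ge\sigma_t^2/(2C^2)$. The second term of (8) contributes at least $-\tau C^2u$. As $\eta\le u$,
$$J(q_{t+1})-J(q_t)\ge\tau\Big(\frac{\sigma_t}{4C^2}-2C^2u\Big).\tag{9}$$

*Step 2: Movement of the advantages.* By (1), (8) and Lemma 5(i),
$$\frac1n\sum_s|V^{q_{t+1}}(s)-V^{q_t}(s)|\le\tau C^2\big(\sigma_t/\sqrt\rho+2u\big).$$
Write $x^*=x^{\pi^*}$ and $A^*_t(s)=A_t(s,\pi^*(s))$. Since $\sum_sx^*(s)P(s,\pi^*(s),s')\le x^*(s')\le C/n$, it follows that
$$\sum_sx^*(s)|A^*_{t+1}(s)-A^*_t(s)|\le2\tau C^3\big(\sigma_t/\sqrt\rho+2u\big).\tag{10}$$

*Step 3: A window of iterations.* Let $W=\lceil1/\tau\rceil$, so that $1\le\tau W\le2$. Consider a window $t_0\le t<t_0+2W$, and let $\Lambda=\tau\sum_t\sigma_t$, summed over the window.

**Claim A:** If $R(q_{t_0})>\epsilon$, then $\Lambda\ge64C^4u$.

Suppose instead that $\Lambda<64C^4u$. The sum of (10) over the window is then at most $144C^7u/\sqrt\rho\le\epsilon/4$. By (1), $\sum_sx^*(s)A^*_{t_0}(s)=R(q_{t_0})$. Hence
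$$\sum_sx^*(s)\min_tA^*_t(s)\ge3\epsilon/4,$$
with the minimum taken over the window.

Let $B=\{s:\min_tA^*_t(s)\ge a_0\}$. The states outside $B$ contribute at most $Ca_0=\epsilon/4$ to this sum, and each state in $B$ contributes at most $C/n$. Thus $|B|\ge2a_0n$.

Let $\phi_t=\frac1n\sum_{s\in B}q_t(\pi^*(s)|s)$. The table $h(s,a)=(k_s/\alpha)\,I\{s\in B,\,a=\pi^*(s)\}$ satisfies the hypothesis of Lemma 5(ii), so $G_t[h]\ge-\eta$. Using (8) and $p_{y_t}\le2q_t$, we get
$$\phi_{t+1}-\phi_t\ge-\tau\eta+\frac{\tau ua_0}{Cb}-2C\tau u\,\phi_t=3\tau\eta-2C\tau u\,\phi_t .$$
Since $(1-2C\tau u)^{2W}\ge1-8Cu\ge1/3$, this yields $\phi_t\ge\tau\eta(t-t_0)$. In the second half of the window we therefore have $\sigma_t^2\ge a_0^2\phi_t\ge a_0^2\eta$. So $\Lambda\ge a_0\sqrt\eta\ge64C^4u$, by the choice of $u$. This contradiction proves the claim.

*Step 4: Conclusion.* By (9) and Claim A, a window that starts with regret above $\epsilon$ raises $J(q_t)$ by at least $16C^2u-8C^2u\ge8u$. Since $J\in[0,1]$, at most $1/(8u)$ consecutive windows can do so. Hence $R(q_t)\le\epsilon$ for some $t<T$.

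At the first such $t$, Lemma 1 and Markov's inequality show that each candidate has regret at most $2\epsilon$ with probability at least $1/2$. Some candidate does, except with probability $2^{-N}$. In the original units its regret is at most $\varepsilon$. ∎

Replicating states turns Theorem 2 into a result about all MDPs, with randomized policies as candidates.

**Corollary 1.** *Assume (A1), and fix $\rho$ and $\alpha$. CE with plain weights, run on the time-dependent randomized policies described below, returns a policy that is $\varepsilon$-optimal from every state with probability at least $1-\delta$. It uses $\mathrm{poly}(n,b,H,1/\varepsilon,\log(1/\delta))$ exact comparisons of truncated expected returns and no other access to the MDP.*

*Proof:* Truncate episodes after $K=\lceil2H\rceil\lceil\log_2(2H/\varepsilon)\rceil$ steps. By Markov's inequality, each block of $\lceil2H\rceil$ steps is survived with probability at most $1/2$. So truncation changes every value by at most $\varepsilon/2$.

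Form an acyclic MDP on the triples (state, time, copy), with $k$ copies. The copy index is drawn uniformly at each step, and the start is uniform on all $nKk$ triples. A deterministic policy of this MDP is a time-dependent randomized policy of the original one, with probabilities that are multiples of $1/k$.

The occupancy ratio is at most $nK$ for every $k$. A polynomial $k$ therefore meets the size condition of Theorem 2 at accuracy $\varepsilon/(2nK)$. This accuracy makes the truncated regret at most $\varepsilon/2$ from each state at time zero. ∎

### 3.2 Computational Complexity

Apart from evaluation and sorting, an iteration updates one $n\times b$ table and draws $N$ policies. Each draw takes at most $nH$ simulated transitions on average, and none in the acyclic case.

Assumption (A3) can be met by simulation. Run $k$ episodes of each candidate. Use the mean return as its score, and use the mean visit count, raised to $\mu(s)$ if it is smaller, as $w^\pi(s)$. By (A1), the episode length has second moment at most $2H^2$. Chebyshev's inequality shows that (A3) fails somewhere in the run with probability at most
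$$\frac{2H^2NT}{k}\Big(\frac1{\xi^2}+n\Big(\frac{32nH}\kappa\Big)^2\Big).$$
Apply Theorem 1(i) to the run in which failed estimates are replaced by exact values, and add this probability. For uniform $\mu$, constant $\alpha$, $\lambda=1/(8n)$ and $N$ near its threshold, CE-PS thus finds an $\varepsilon$-optimal policy from $\mathrm{poly}(n,b,H,1/\varepsilon,1/\delta)$ transitions in expectation.

These bounds do not improve on policy iteration when the model is known. The constants and exponents in Theorem 2 are large, and only its dependence on $n$ and $\alpha$ is shown to be sharp.

## 4. Lower Bounds

Both examples are acyclic and use exact evaluation. The results hold for visit weights and for plain weights.

### 4.1 Example 1: Independent Decisions

There are $n$ states, and $\mu$ is uniform. In each state one action pays $1$, the other pays $0$, and the episode then ends. Here $H=C=1$.

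**Proposition 1.** *For every $\lambda\in[0,1]$ and $T\le\rho\sqrt n/(32\alpha)$, Algorithm 1 returns a policy of regret at most $1/4$ with probability at most $1/8+NTe^{-n/32}$.*

*Proof:* Here $J(\pi)$ is an average of $n$ independent bits, with mean $J(q_t)\le\max(J(p_{y_t}),1/2)$. Let $D_t=\frac1M\sum_{i=1}^N|J(\pi_i)-J(q_t)|$, summed over the candidates of iteration $t$. Then $\mathbb ED_t\le1/(2\rho\sqrt n)$, and induction gives
$$J(p_{y_t})\le\frac12+\alpha\sum_{j<t}D_j .$$
By Markov's inequality, $J(q_t)\le5/8$ throughout the run with probability at least $7/8$. By Hoeffding's inequality, each candidate exceeds its mean by $1/8$ or more with probability at most $e^{-n/32}$. ∎

### 4.2 Example 2: A Hub with a Safe Action

There is a hub with initial probability $9/10$, and there are $m=n-1$ leaves with initial probability $1/(10m)$ each. The leaves behave as in Example 1. At the hub, the *safe* action pays $3/4$ and ends the episode. The *risky* action pays nothing and moves to a uniform leaf. Here $H=2$, $C=10$ and $J(\pi^*)=1$, so Theorem 1 gives a polynomial bound.

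Now set $\lambda=0$. Following the mixture device of [11], draw the candidates from $(1-\lambda_0)f_{y_t}+\lambda_0f_{y_0}$, for any $\lambda_0\in[0,1]$.

**Theorem 3.** *Let $m\ge8000$, $N\ge m^{1/3}$, $\rho\le1/4$ and $\alpha\in(0,1]$. The probability that this algorithm generates a candidate of regret at most $1/5$ within $T$ iterations is at most $3NTe^{-m^{1/3}/10}$.*

*Proof:* Let $v(\pi)$ be the fraction of leaves at which $\pi$ is correct, and let $v_t$ be its mean under $f_{y_t}$. A safe policy has return in $[0.675,0.775]$, while a risky policy has return $v(\pi)$.

Put $t_0=m^{1/3}/(10\alpha)$. Call iteration $t$ *regular* if:

- (a) for every candidate, $v(\pi)$ exceeds its mean under that candidate's mixture component by at most $m^{-1/3}$;
- (b) at least $M$ candidates are safe;
- (c) in case $t>t_0$, no candidate from the component $f_{y_t}$ is risky.

We show by induction that, while all iterations are regular, every risky candidate has return at most $0.65$ and every elite is safe.

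If all earlier elites were safe, their visit weights equal $\mu$, so the two weightings coincide. The model then gives the risky action probability $(1-\alpha)^t/2$, and (a) gives $v_t\le1/2+\alpha tm^{-1/3}$.

For $t\le t_0$, every candidate thus has $v(\pi)\le0.6+m^{-1/3}\le0.65$. For $t>t_0$, every risky candidate comes from $f_{y_0}$ and has $v(\pi)\le0.55$. In both cases, all safe candidates beat all risky ones. By (b), the elites are safe.

Suppose that all earlier iterations were regular. Hoeffding's inequality bounds the failure probability of (a) by $Ne^{-2m^{1/3}}$. Each candidate is safe with probability at least $1/2$, so (b) fails with probability at most $e^{-N/8}$. Condition (c) fails with probability at most $Ne^{-\alpha t_0}=Ne^{-m^{1/3}/10}$.

Summing over the iterations gives the stated bound. In a regular run, no candidate has return above $0.775$. ∎

## 5. Conclusion and Future Work

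We showed that CE policy search with visit weights, loop-erased sampling and per-state exploration solves the tabular control problem under exploring starts. With exact comparisons, a uniform start and a fixed discount factor, its iteration count is polynomial in the numbers of states and actions alone. On large acyclic problems with a uniform start and the other parameters fixed, the worst-case iteration count has order $\sqrt n$, also for the plain update. Without per-state exploration, large populations can fail even on a two-step problem.

We do not know whether the plain update, with deterministic candidates and a large population, is polynomial on every MDP satisfying (A1) and (A2). Corollary 1 avoids this question by enlarging the policy class. We also do not know whether the sample size in Theorem 2 can be reduced to order $\sqrt n$. Finally, Gaussian models over the weights of a function approximator, as in [9, 11], do not preserve occupancy and will need a different argument.
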